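# Limits of Exponential-Gain Secondary Control of AC Microgrids Under Periodic Communication Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent secondary controller for islanded AC microgrids counters exponentially growing false data injection (FDI) attacks with a gain that is exponential in each inverter's accumulated consensus error. It was designed for a fixed communication graph. We determine how far it extends to periodic schedules of bidirectional links, in the integrator model with constant references. On the four-inverter ring used to test it, with a common tuning, an arbitrarily small constant attack makes the error unbounded whenever each inverter uses at most one link at a time. The conventional linear controller stays bounded on all such schedules that are jointly connected. In general, the exponential law withstands all bounded attacks for all tunings exactly when each inverter has a complete path from a leader in some time slot. If the exponential is replaced by a nondecreasing gain function $h$, the mean-square error is bounded for all jointly connected schedules, tunings and bounded attacks exactly when $h(2z)=O(h(z))$. Within this family of controllers, that guarantee limits the tolerable attack growth on fixed graphs to polynomial. Every degree is attainable in the sense of bounded mean error.

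**Index Terms:** Resilient secondary control, FDI attacks, AC microgrids, containment control, switching networks.

## I. Introduction

Distributed secondary control restores the frequency and voltage of an islanded microgrid through a communication network, which exposes it to FDI attacks. Resilient designs have addressed successively larger attack classes: unbounded signals with bounded derivatives [2], polynomially growing signals [3], and exponentially growing signals [1]. In [1], Rajabinezhad, Shams, Khan, Beg and Zuo give inverter $i$ the gain $e^{\varphi_i}$, where $\varphi_i$ accumulates its local consensus error. Related compensators have since been developed for nonlinear systems [4]. The design in [1] is intended for plug-and-play operation, but its analysis assumes a fixed graph.

Links that share a channel often take turns. The network may then be connected only jointly, over a period. This is enough for conventional containment control [5], including under bounded disturbances [6], [7]. Those results do not cover gains that grow without bound at different rates.

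Less is known about adaptive gains. Ref. [8] treats edge-based gains on graphs that are connected at every instant, and notes that its Lyapunov function for node-based gains does not carry over to switching graphs. Observer-based designs reject disturbances over switching networks [9], [10], but exchange additional observer states. Funnel coupling [11] gives prescribed error bounds on a fixed graph. We know of no earlier exact condition for the resilience of node-based adaptive gains under joint connectivity.

The obstacle found here has a simple explanation. An inverter that relays between a leader and a neighbor accumulates error on both links, while the neighbor accumulates it on one. Exponentiation turns this factor of two into an unbounded ratio of gains. The relay then copies its neighbor's value instead of correcting it. The contributions are as follows.

- **Counterexamples.** On schedules with at most one active link per inverter, a counting condition on the graph and the gains implies unbounded error under every nonzero common constant attack (Theorem 1). It holds for the test network of [1] with a common tuning. For one such schedule, the error grows asymptotically as fast as with no control (Proposition 2).
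- **The exact connectivity condition.** Among periodic bidirectional schedules, we characterize those on which the exponential law withstands all bounded attacks for all tunings (Theorem 2).
- **The exact condition on the gain.** Bounded mean-square error for all jointly connected schedules, tunings and bounded attacks is equivalent to a doubling condition (Theorem 3). Hence, within this family of laws, going beyond polynomial attacks necessarily loses a guarantee that the conventional controller has (Corollary 1).

These results limit the possible extensions of [1]. They neither use nor contradict its fixed-graph theorems.

## II. Preliminaries on Scheduled Communication Networks

The inverters form the set $\mathscr F=\{1,\dots,N\}$ and the leaders the set $\mathscr L=\{N+1,N+2\}$. A *schedule* has a period $T$, divided into $m$ slots of length at least $\tau_0>0$. In each slot the weights $a_{ij}\ge0$, for $i\in\mathscr F$ and $j\in\mathscr F\cup\mathscr L$, are constant, and $a_{ij}=a_{ji}$ between inverters. For $j\in\mathscr L$, the weight $a_{ij}$ is a pinning gain. A fixed graph is the case $m=1$.

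A *cell* of a slot is a connected component of its inverter graph, together with the leaders pinned to that component. We use three terms.

- A schedule is *jointly connected* if, in the union of its graphs, every inverter has a path from a leader.
- An inverter is *served* if its cell contains a leader in at least one slot.
- A schedule is *pairwise* if every cell has at most two nodes, as in gossip communication [12].

The symbols $c,C,c',C'$ denote positive constants that may change from line to line. They may depend on all problem data, but not on time.

## III. Cooperative Control of AC Microgrids

Let $x_i$ be the frequency or voltage setpoint of the droop controller of inverter $i$. The attacked secondary loop is

$$
\dot x_i=u_i+\mu_i,\qquad \xi_i=c_i\sum_{j\in\mathscr F\cup\mathscr L}a_{ij}(t)(x_j-x_i),\tag{1}
$$

where $c_i>0$ and the attack $\mu_i$ is measurable and locally bounded.

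**Assumption 1.** The leader values $x_{N+1}=r_-$ and $x_{N+2}=r_+\ge r_-$ are constant.

This is the model in the stability proof of [1]. It omits the feedback of power flows into the leader terms.

The conventional controller is $u_i=\xi_i$. We study the family

$$
\begin{aligned}
u_i&=\xi_i+k_i\frac{\xi_i}{|\xi_i|+\eta_i(t)},& k_i&=h(\varphi_i),\\
\dot\varphi_i&=\beta_i\big(|\xi_i|-\upsilon_i(\varphi_i-\hat\varphi_i)\big),&
\dot{\hat\varphi}_i&=\kappa_i(\varphi_i-\hat\varphi_i).
\end{aligned}\tag{2}
$$

The *gain function* $h:[0,\infty)\to[1,\infty)$ is nondecreasing and locally Lipschitz. The choice $h(z)=e^z$ is the law of [1], with each loop using its own leakage term.

A *tuning* consists of constants $c_i,\beta_i,\kappa_i>0$ and $\upsilon_i\ge0$, initial values $\varphi_i(0),\hat\varphi_i(0)\ge0$, and positive, continuous, nonincreasing, integrable functions $\eta_i$. It is *common* if these data do not depend on $i$.

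The containment error is

$$
X(t)=\max_{i\in\mathscr F}\operatorname{dist}\big(x_i(t),[r_-,r_+]\big).\tag{3}
$$

On a fixed graph, it differs from the maximum norm of the error vector of [1] by at most $r_+-r_-$. We also write

$$
\lambda_i=\kappa_i+\beta_i\upsilon_i,\qquad b_i=\frac{\beta_i\kappa_i}{\lambda_i},\qquad \pi_i=\frac1{c_ib_i}.\tag{4}
$$

## IV. Problem Formulation

**Definition 1.** The error is *bounded in mean* if $\int_0^tX=O(t)$ as $t\to\infty$, and *bounded in mean square* if $\int_0^tX^2=O(t)$.

**Definition 2.** The gain function is *doubling* if $\sup_{z\ge0}h(2z)/h(z)<\infty$.

Every power $(1+z)^p$ with $p\ge0$ is doubling, and every doubling gain function is polynomially bounded.

**Remark 1.** A cell without a leader cannot observe an injection common to its members. Bounded attacks are therefore the natural class under intermittent links. Against them, the conventional controller keeps $X$ bounded on every jointly connected schedule [6]. This also follows from Lemma 3(b) below with $k_i=0$.

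**Problem 1.** On which schedules does the exponential law keep the error bounded for every tuning and every bounded attack?

**Problem 2.** Which gain functions keep the error bounded in mean square for every jointly connected schedule, tuning and bounded attack? How fast an attack can they withstand on a fixed graph?

## V. Limits of the Defense Strategy and Stability Analysis

**Theorem 1.** Suppose that $\ln h$ is globally Lipschitz and $h$ is not doubling, as is the case for $h(z)=e^z$. Let the schedule be pairwise. Let $U$ be a nonempty set of inverters that are never pinned and never linked to each other, and let $R$ be the set of their neighbors in the union graph. If

$$
\sum_{j\in R}\pi_j\le\sum_{i\in U}\pi_i,\tag{5}
$$

then every common constant attack $\mu_i\equiv\mu\ne0$ gives $\sup_tX(t)=\infty$, from every initial state.

*Proof:* See Appendix B.

For a common tuning, (5) reads $|R|\le|U|$. It then holds for every network with an unpinned leaf, whatever the slot lengths and however large the adaptation gain.

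The next theorem solves Problem 1.

**Theorem 2.** Let $h(z)=e^z$. The error is bounded for every tuning, initial state and bounded attack if and only if every inverter is served. More precisely:

(a) If every inverter is served and $|\mu_i|\le M$ for all $i$, then $\limsup_{t\to\infty}X(t)\le C_0M$. The constant $C_0$ depends only on the schedule and the $c_i$.

(b) If inverter $v$ is not served and

$$
\theta:=3\beta_vc_v\sum_{j\ne v}\pi_j<1,\tag{6}
$$

then the common constant attack $\mu_i\equiv\mu$ gives $x_v(t)=\mu t+o(t)$ from every initial state.

*Proof:* See Appendix D. Condition (6) can always be met by decreasing $\beta_v$.

Part (a) allows the network to be disconnected at every instant, and allows the ratios of the gains to be unbounded. We now turn to Problem 2.

**Theorem 3.** For a gain function $h$, the following are equivalent.

(i) The error is bounded in mean square for every $N$, jointly connected schedule, tuning, initial state and bounded attack.

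(ii) The function $h$ is doubling.

If (ii) fails, then (i) already fails for two inverters, a suitable common tuning and an arbitrarily small constant attack.

*Proof:* See Appendix E.

The gain function also determines which attacks can be withstood on a fixed graph.

**Proposition 1.** Consider a fixed graph in which every inverter is served, and any tuning.

(a) If $|\mu_i(t)|\le\frac12h(\rho(1+t))$ for some $\rho>0$ and all $i,t$, then the error is bounded in mean.

(b) If the error is bounded in mean under a common nondecreasing attack $\mu_i=f\ge0$, then $f(t)\le C+h(Ct)$ for large $t$.

*Proof:* See Appendix F.

In particular, $h(z)=e^z$ withstands in mean every exponentially bounded attack on such a graph. Theorem 3 and Proposition 1 together give the cost of this ability.

**Corollary 1.** Suppose $h$ has property (i) of Theorem 3. Then every common, nonnegative, nondecreasing attack that is not polynomially bounded makes the error unbounded in mean, for every tuning and every graph in Proposition 1. Conversely, for each $p>0$, the function $h(z)=(1+z)^p$ has property (i). On those graphs it keeps the error bounded in mean under all attacks of size $O(t^p)$.

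## VI. Case Study

The test network of [1] is the ring $1$–$2$–$3$–$4$–$1$ with unit weights and with inverters $1$ and $3$ pinned. Take $h(z)=e^z$ and any common tuning. The sets $U=\{2,4\}$ and $R=\{1,3\}$ satisfy (5). Hence every pairwise schedule of these links has unbounded error under every nonzero common constant attack, in either control loop.

For one schedule we can give the exact rate. Consider the frequency loop in deviation coordinates, so that $r_-=r_+=0$. Use four slots of any equal length $\tau>0$.

| Slot | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Active links | 1–2 and 3–4 | both pins | 1–4 and 3–2 | both pins |

**Proposition 2.** On this schedule, with $x(0)=0$ and $\mu_i\equiv\mu>0$,

$$
\lim_{t\to\infty}\frac{x_2(t)}t=\lim_{t\to\infty}\frac{x_4(t)}t=\mu .
$$

*Proof:* See Appendix G.

With no control, these setpoints equal $\mu t$. With the conventional controller they are bounded, because the schedule is jointly connected.

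## VII. Conclusion

In the integrator model with periodic bidirectional links, the exponential law is resilient to bounded attacks for all tunings exactly when every inverter is served. Joint connectivity suffices, in mean square, exactly for doubling gain functions, and these tolerate only polynomial attack growth. The limits concern the family (2). They make no claim about controllers that share gains or exchange observer states.

## Appendix A: Basic Estimates

Define

$$
I_i(t)=\int_0^t|\xi_i|,\qquad \bar I_i(t)=\int_0^t(|\xi_i|-\eta_i)_+,\qquad J_i(t)=\int_0^te^{-\lambda_i(t-t')}|\xi_i(t')|\,dt'.
$$

Then $\bar I_i\le I_i\le\bar I_i+C$. Let $H(z)=\int_0^zh$ and $\Psi=H^{-1}$. The function $\Psi$ is concave, increasing and unbounded, with $\Psi(0)=0$ and $\Psi'=1/h(\Psi)$.

Put $W=NT$ and $t_n=nW$, and call $[t_n,t_{n+1}]$ the $n$th *window*. Let $X_n=X(t_n)$ and $Q_n=\sum_{l=0}^n(1+X_l^2)$. For a bounded attack, $M>0$ denotes a bound on all $|\mu_i|$.

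**Lemma 1.** Solutions are unique and exist for all $t\ge0$. They satisfy

$$
\varphi_i=\varphi_i^0+b_iI_i+(\beta_i-b_i)J_i,\qquad b_iI_i\le\varphi_i\le\beta_iI_i+C,\tag{7}
$$

where $\varphi_i^0(t)\ge0$ is bounded, monotone and determined by the tuning. If $I_i$ increases by $\Delta I_i$ on $[t',t'']$, then on that interval

$$
\lambda_i\int J_i\le J_i(t')+\Delta I_i,\qquad \operatorname{Var}J_i\le J_i(t')+2\Delta I_i,\tag{8}
$$

where $\operatorname{Var}$ is total variation. For a bounded attack,

$$
X(t'')\le X(t')+M(t''-t')\qquad(t''\ge t'),\tag{9}
$$

$$
\int_{t'}^{t'+W}k_i\,d\bar I_i\le C\big(1+X(t')^2\big),\qquad H\big(b_i\bar I_i(t_{n+1})\big)\le CQ_n.\tag{10}
$$

*Proof:* Let $\tilde\varphi_i=\varphi_i-\hat\varphi_i$. It satisfies $\dot{\tilde\varphi}_i=\beta_i|\xi_i|-\lambda_i\tilde\varphi_i$. The convex combination $\psi_i=(\kappa_i\varphi_i+\beta_i\upsilon_i\hat\varphi_i)/\lambda_i$ satisfies $\dot\psi_i=b_i|\xi_i|$. Since $\varphi_i=\psi_i+\beta_i\upsilon_i\tilde\varphi_i/\lambda_i$, we obtain (7), with $\varphi_i^0$ moving monotonically from $\varphi_i(0)$ to $\psi_i(0)$. The equation $\dot J_i=|\xi_i|-\lambda_iJ_i$ gives (8).

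The input $u_i$ has the sign of $\xi_i$. It is therefore nonpositive at an inverter holding the largest value in its cell, and nonnegative at one holding the smallest. Thus $\dot X\le\max_i|\mu_i|$ almost everywhere. This proves (9) and, with (7), global existence. Uniqueness follows from local Lipschitz continuity.

Within a slot, let $E=\frac12\sum a_{ij}(x_i-x_j)^2$, counting each link once. Since $\xi^2/(|\xi|+\eta)\ge(|\xi|-\eta)_+$,

$$
\dot E=-\sum_i\frac{\xi_i\dot x_i}{c_i}\le-\sum_i\frac{\xi_i^2+k_i(|\xi_i|-\eta_i)_+-|\mu_i||\xi_i|}{c_i}.\tag{11}
$$

Integrate slot by slot, using $0\le E\le C(1+X^2)$, (9) and $M|\xi|-\xi^2\le M^2/4$. This gives the first bound in (10). The second follows by summation, because $k_i\ge h(b_i\bar I_i)$. ∎

We record two consequences of (9). First, the error is bounded in mean square if and only if $Q_n=O(n)$, and then $X(t)=o(t)$. Second, if $L=X_n\ge2X_0$ and $p=\lfloor L/(2MW)\rfloor$, then

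$$
p\le n\quad\text{and}\quad X_l\ge L/2\ \text{ for } n-p\le l\le n.\tag{12}
$$

It follows that $X_n^3\le CQ_n$ for all $n$.

Finally, fix $\alpha\in(0,1]$ below every positive $c_ia_{ij}$ in the schedule, and $A\ge1$ above every $c_i\sum_ja_{ij}$.

## Appendix B: Proof of Theorem 1

**Lemma 2.** Let the schedule, $U$, $R$ and the attack be as in Theorem 1, including (5), and let $h$ be any gain function. Suppose that a solution has $X(t)=o(t)$ and, for all $i$ and $t$,

$$
|\varphi_i-b_iI_i|\le C,\qquad H(\varphi_i(t))\le C(1+t),\qquad \int_0^tk_i|\xi_i|\le C\big(1+H(\varphi_i(t))\big).\tag{13}
$$

Then $h$ is doubling.

*Proof:* By reflection we may take $\mu>0$. Call $\int k_i|\xi_i|$ the *work* of inverter $i$.

*Step 1: moving down requires work.* Fix an inverter $i$ and a slot $[t',t'']$. Put $z=x_i$ if its cell contains a leader, and $z=x_i-\mu t$ otherwise. Its *drop* in the slot is $D=(z(t')-z(t''))_+$. An isolated inverter has $D=0$.

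If $D>0$, the partner's value, in the same coordinates, is at most $z(t'')$ throughout the slot. For two inverters this holds because they move monotonically toward each other without crossing. For a leader it holds because $x_i$ increases whenever it is at or below the leader's value. Consequently,

$$
\chi:=\min\{1,\alpha(z-z(t''))_+\}\le\min\{1,|\xi_i|\}.
$$

Since $-\dot z\le|\xi_i|+k_i$ and $k_i\ge1$, we have $-\chi\dot z\le2k_i|\xi_i|$. Hence

$$
2\int_{t'}^{t''}k_i|\xi_i|\ge\int_0^D\min\{1,\alpha y\}\,dy.
$$

The right side is convex and increasing in $D$. By Jensen's inequality, any collection of drops in the first $n$ periods whose sum is at least $cn$ requires work at least $c'n$.

*Step 2: the set $U$.* An inverter $i\in U$ is never pinned. Its drops in $n$ periods therefore sum to at least $\mu nT-o(n)$. By Step 1 and (13), there are $c',C'$ such that

$$
\varphi_i(nT)\ge\Psi(c'n)\quad(i\in U,\ n\text{ large}),\qquad
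\max_{[0,nT]}\varphi_j\le\Psi(C'n)\quad(j\in\mathscr F,\ n\ge1).\tag{14}
$$

*Step 3: the set $R$ also works elsewhere.* Call a slot *external* for $j\in R$ if $j$ is not paired with a member of $U$ in it. Let $\underline x=\min_{i\in U\cup R}x_i$.

In an external slot, $x_j$ decreases by at most its drop. In any other slot, a member of $U\cup R$ ends at least $\mu\tau_0$ above the value of $\underline x$ at the start of that slot. Every member has a slot of the second kind in each period. Induction over the slots shows that, in one period, $\underline x$ increases by at least $\mu\tau_0$ minus the sum of the external drops.

Since $X=o(t)$, the external drops in $n$ periods sum to at least $\mu\tau_0n-o(n)$. Their total work $w_n$ thus satisfies $w_n\ge cn-C$. Let $S_n$ be the sum over $j\in R$ of $c_j^{-1}\int|\xi_j|$, taken over the external slots in $[0,nT]$. By (14), and summation by parts with the nonincreasing weights $\Psi'(C'l)$,

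$$
S_n\ge c\sum_{l=1}^n(w_l-w_{l-1})\Psi'(C'l)\ge c\sum_{l=1}^n\Psi'(C'l)-C\ge c\Psi(C'n)-C.\tag{15}
$$

*Step 4: counting.* When $i\in U$ is paired with $j$, we have $|\xi_i|/c_i=|\xi_j|/c_j$. At all other times $\xi_i=0$. Therefore (5), (13) and (14) give

$$
S_n=\sum_{j\in R}\frac{I_j(nT)}{c_j}-\sum_{i\in U}\frac{I_i(nT)}{c_i}
\le\Big(\sum_{i\in U}\pi_i\Big)\big(\Psi(C'n)-\Psi(c'n)\big)+C.
$$

With (15), this yields $\Psi(c'n)\le\vartheta\Psi(C'n)$ for some $\vartheta\in(0,1)$ and all large $n$. For large $z$, the choice $n=\lceil H(z)/c'\rceil$ gives $H(z/\vartheta)\le C'n\le CH(z)$. Iterating, $H(4z)\le CH(z)$. Thus $2zh(2z)\le H(4z)\le Czh(z)$ for large $z$, and $h$ is doubling. ∎

*Proof of Theorem 1:* Suppose $X$ is bounded. Then $\xi_i$ and $J_i$ are bounded, so $\varphi_i=b_iI_i+O(1)=b_i\bar I_i+O(1)$. Because $\ln h$ is Lipschitz, $h(z+C)\le C'h(z)$ and $H(z+C)\le C'(1+H(z))$. Now (10) gives $H(\varphi_i(t))\le C(1+t)$, and

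$$
\int_0^tk_i|\xi_i|\le CH(b_iI_i(t))\le CH(\varphi_i(t)).
$$

So (13) holds, and Lemma 2 makes $h$ doubling, a contradiction. ∎

## Appendix C: Contraction Over a Window

We propagate a margin from node to node, as in [6], [7]. Here the estimate must also survive unbounded gain ratios.

**Lemma 3.** For each $\epsilon\in(0,1]$ there is $\gamma=\gamma(\epsilon)\in(0,1)$, otherwise depending only on the schedule and the $c_i$, with the following property. Let $|\mu_i|\le M$ and $L=X_n\ge\max_i\eta_i(t_n)$, and put $s_i(t)=1+k_i(t)/L$. Then

$$
X_{n+1}\le(1-\gamma)X_n+MW\tag{16}
$$

if either of the following holds on the $n$th window.

(a) Every inverter is served, and $\min_tk_i\ge\epsilon\max_tk_i$ for each $i$.

(b) The schedule is jointly connected, and there is a constant $s$ with all $s_i\le s$ such that each inverter satisfies either $s_i\ge\epsilon s$ throughout or $\int|\xi_i|\le\gamma L/s$.

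*Proof:* Let $y_j=r_++L+M(t-t_n)-x_j$. Then $y_j\ge0$ for inverters and $y_j\ge L$ for leaders. By reflection, it suffices to show $y_i(t_{n+1})\ge\gamma L$ for every inverter.

Put $\zeta_i=-\xi_i=c_i\sum_ja_{ij}(y_j-y_i)$. Then $\dot y_i\ge F_i(\zeta_i)$, where $F_i(\zeta)=\zeta+k_i\zeta/(|\zeta|+\eta_i)$ is increasing in $\zeta$. Three facts follow:

- (F1) During a slot, the minimum of $y$ over a cell is nondecreasing.
- (F2) If $y_i\le L$, then $\dot y_i\ge-ALs_i$.
- (F3) If $0\le\zeta\le L$, then $F_i(\zeta)\ge s_i\zeta/2$.

For $\delta\in(0,1]$ define

$$
\vartheta=\min\Big\{\tau_0,\frac{\delta}{2A}\Big\},\qquad \nu=\frac{\alpha\epsilon}{4N},\qquad \delta'=\frac{\delta(\nu\vartheta)^N}{2(N+1)}.
$$

*Claim.* Fix a slot $[t',t'']$, one of its cells, and $s\ge1$. Suppose the cell contains a node $w$ that is either a leader, or an inverter with $y_w(t')\ge\delta L$ and $s_w\le s$ throughout the slot. Suppose each other inverter $j$ of the cell satisfies at least one of the following on the slot:

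1. $y_j\ge\delta L$ throughout;
2. $s_j\ge\epsilon s$ throughout;
3. $\int|\xi_j|\le\delta'L/s$.

Then $y_w\ge\delta'L$ throughout the slot, and $y_j(t'')\ge\delta'L$ for every node of the cell.

To prove the claim, work on $[t',t'+\vartheta/s]$ and put $D=\delta L/2$. Let $B$ consist of $w$, the leaders of the cell and its inverters of type 1. By (F2), $y\ge D$ on $B$ during this interval. Let $d_j\le N$ be the hop distance from $j$ to $B$ within the cell. Define

$$
q=\nu s(t-t'),\qquad z_j=Dq^{d_j},\qquad Z=\max_j(z_j-y_j),
$$

with $z_j=D$ on $B$. Then $Z(t')\le0$ and $q\le\alpha/(2A)$.

At almost every time with $Z>0$, we have $\dot Z=\dot z_j-\dot y_j$ for a maximizing index $j\notin B$. Maximality gives $y_l-y_j\ge z_l-z_j$ for every $l$ in the cell. Since $j$ has a neighbor at distance $d_j-1$ from $B$,

$$
\zeta_j\ge\alpha Dq^{d_j-1}-ADq^{d_j}\ge\zeta^*:=\tfrac12\alpha Dq^{d_j-1}.
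$$

Also $\zeta^*\le L$ and $\dot z_j\le N\nu sDq^{d_j-1}=\epsilon s\zeta^*/2$.

If $j$ is of type 2, (F3) gives $\dot Z\le0$. If it is of type 3, then $\dot y_j\ge0$ and $\dot Z\le s|\xi_j|$. Hence $Z\le N\delta'L$ at time $t'+\vartheta/s$. At that time every $z_j\ge(N+1)\delta'L$, so every $y_j\ge\delta'L$. Fact (F1) completes the proof of the claim.

Now set $\delta_0=1$, $\delta_{l+1}=(\delta_l)'$ and $\gamma=\delta_{mN+N}$. Number the slots of the window $1,\dots,mN$.

*Case (b).* Start with no inverter marked. After slot $l$, mark every inverter whose cell contains a leader or an already marked inverter. By induction, the claim with $\delta=\delta_{l-1}$ shows that all marked inverters end slot $l$ with $y\ge\delta_lL$. Joint connectivity marks a new inverter in each period until none remains. All are marked after $N$ periods.

*Case (a).* Let $\bar s_i$ be the maximum of $s_i$ on the window, and relabel so that $\bar s_1\le\dots\le\bar s_N$. Choose a slot $l_i$ of the $i$th period in which the cell of $i$ contains a leader. We show that $y_i\ge\delta_{l+i}L$ at the end of slot $l=l_i$ and throughout every slot $l>l_i$.

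Use induction on $i$, and then on $l$. Apply the claim to the cell of $i$ with $\delta=\delta_{l+i-1}$ and $s=\bar s_i$. Take $w$ to be a leader when $l=l_i$, and $w=i$ afterwards. Inverters $j<i$ are of type 1 by induction, since $l>l_j$. Inverters $j\ge i$ are of type 2, since $s_j\ge\epsilon\bar s_j\ge\epsilon s$. This completes the induction and gives $y_i(t_{n+1})\ge\gamma L$. ∎

## Appendix D: Proof of Theorem 2

*Part (a).* We first prove boundedness. If it fails, we can choose $n$ with $L=X_n=\max_{l\le n}X_l$ arbitrarily large. Take $p$ as in (12). The constants below do not depend on $L$. On $[0,t_n]$ we have $|\xi_i|,J_i\le CL$.

Consider the $p$ windows in $[t_{n-p},t_n]$. A window that starts with $b_iI_i\ge2\ln L$ has $k_i\ge L^2$, so by (10) it adds $O(1)$ to $I_i$. The other windows together add at most $2b_i^{-1}\ln L+CL$. Thus $I_i$ increases by at most $CL$. By (7) and (8), $\sum_i\operatorname{Var}\varphi_i\le C'p$ on this interval.

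At least $p/2$ of the windows therefore satisfy Lemma 3(a) with $\epsilon=e^{-2C'}$. Using (16) on them and (9) on the rest,

$$
0\le X_n-X_{n-p}\le pMW-\frac p2\,\gamma(\epsilon)\,\frac L2 .
$$

This is impossible for large $L$, so $X$ is bounded.

Next, the increment of each $I_i$ over a window tends to zero. This is immediate if $I_i$ converges. Otherwise $k_i\to\infty$, and it follows from (10). Hence $J_i\to0$, and by (7) the oscillation of $\varphi_i$ over a window tends to zero. Lemma 3(a) with $\epsilon=1/2$, together with (9), gives for large $n$

$$
X_{n+1}\le\big(1-\gamma(1/2)\big)X_n+MW+\max_i\eta_i(t_n).
$$

Part (a) follows with $C_0=W(1+1/\gamma(1/2))$.

*Part (b).* By (9), $Q_n=O(n^3)$. Since $H(z)=e^z-1$, (10) gives $b_jI_j(t)\le3\ln t+C$ for all $j$ and $t\ge2$.

The cell of $v$ never contains a leader, so $\sum\xi_j/c_j=0$ over it. Thus $I_v\le c_v\sum_{j\ne v}I_j/c_j$. By (7), $k_v\le K:=Ct^\theta$ on $[0,t]$.

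Put $\tilde x_j=x_j-\mu t$. Let $[t',t'']$ be the part of a slot lying in $[0,t]$, and set

$$
D=|\tilde x_v(t'')-\tilde x_v(t')|,\qquad \Delta=\sum_j\int_{t'}^{t''}|\xi_j|.
$$

The interval spanned by $\tilde x$ on the cell of $v$ can only shrink. It therefore contains $\tilde x_v(t'')$ throughout $[t',t'']$. Its length is at most $C\sum_j|\xi_j|$, because the Laplacian of a connected graph has only constant vectors in its kernel.

If $D>0$, let $\tau$ be the time that $\tilde x_v$ first needs to move a distance $D/2$. Until then the spanned interval has length at least $D/2$, so $\tau D\le C\Delta$. Also $D/2\le\Delta+K\tau$. These inequalities give $D\le4\Delta+C\sqrt{K\Delta}$.

There are $O(t)$ slots, and their values of $\Delta$ sum to $O(\ln t)$. By the Cauchy–Schwarz inequality,

$$
|x_v(t)-\mu t-x_v(0)|\le C\ln t+C\sqrt{t^{1+\theta}\ln t}=o(t).\qquad∎
$$

## Appendix E: Proof of Theorem 3

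*(i) implies (ii).* Take two inverters and $r_\pm=0$. Alternate the link $1$–$2$ with a pin at inverter $1$, both of unit weight. Use zero initial values, any constant attack $\mu_i\equiv\mu\in(0,1]$, and

$$
c_i=\beta_i=\kappa_i=1,\qquad\upsilon_i=0,\qquad\eta_i(t)=e^{-t}/h(t^2).
$$

Then $|\xi_i|\le2t$ and $\varphi_i=I_i\le t^2$, so $\int_0^\infty k_i\eta_i\le1$. If the error is bounded in mean square, then $X=o(t)$, and (10) gives

$$
H(\varphi_i(t))=\int_0^tk_i|\xi_i|\le\int_0^tk_i\,d\bar I_i+1\le C(1+t).
$$

Lemma 2, with $U=\{2\}$ and $R=\{1\}$, shows that $h$ is doubling.

*(ii) implies (i).* Doubling gives $h(Cz)\le C'h(z)$ for each fixed $C$, and $zh(z)\le CH(z)$. Fix $n$, and put $Q=Q_n$ and $P=\Psi(Q)\ge\Psi(1)$. No constant below depends on $n$.

By (7), (10) and concavity of $\Psi$, we have $\varphi_i\le CP$ on $[0,t_{n+1}]$. Hence, on that interval,

$$
k_i\le K:=Ch(P),\qquad KP\le C'Q.\tag{17}
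$$

Set $\sigma_0=1$. For $d=0,\dots,N$ in turn, choose $\epsilon_d\in(0,1/2]$ such that $h(b_i\sigma_dP)\ge\epsilon_dK$ for all $i$. Doubling allows a choice independent of $P$. Then put

$$
\gamma_d=\gamma(\epsilon_d),\qquad \sigma_{d+1}=\min\Big\{\frac{\sigma_d}2,\frac{\gamma_d}{4C'N(N+1)}\Big\},
$$

with $C'$ from (17). Let $\gamma_*=\min_d\gamma_d$. Assign each window $l\le n$ to the first of the following classes that applies. We bound the contribution of each class to $\sum X_l^2$.

*Class 1: $X_l<\max_i\eta_i(0)$.* These windows contribute at most $C(n+1)$.

*Class 2: $I_i(t_l)<\sigma_dP\le I_i(t_{l+1})$ for some $i$ and some $1\le d\le N+1$.* There are at most $N(N+1)$ such windows. Since $X_l^3\le CQ$, they contribute at most $CQ^{2/3}$.

*Class 3: (16) holds with $\gamma_*$.* Every window satisfies $X_{l+1}^2-X_l^2\le C(1+X_l)$. In this class the right side can be reduced by $\gamma_*X_l^2$. Summing over all windows and applying Cauchy–Schwarz bounds the contribution by $C\sqrt{(n+1)Q}$.

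*Class 4: all other windows.* Put $L=X_l$ and $s=1+K/L$. If $L>K$, then $s_i\ge1\ge\epsilon_0s$ for all $i$, and Lemma 3(b) would put the window in Class 3. So $L\le K$.

One of the $N+1$ disjoint intervals $[\sigma_{d+1}P,\sigma_dP)$ contains none of the $N$ numbers $I_i(t_l)$. Fix such a $d$. Every inverter above this interval has $s_i\ge\epsilon_ds$ throughout the window. Since the window is not in Class 3, Lemma 3(b) implies that some inverter $j$ below the interval has

$$
I_j(t_{l+1})-I_j(t_l)>\frac{\gamma_dL}{s}\ge\frac{\gamma_dL^2}{2K}.
$$

The window is not in Class 2, so $I_j(t_{l+1})<\sigma_{d+1}P$. For a fixed pair $(j,d)$, these increments therefore sum to at most $\sigma_{d+1}P$. The corresponding windows contribute at most

$$
\frac{2KP\sigma_{d+1}}{\gamma_d}\le\frac{Q}{2N(N+1)}.
$$

There are $N(N+1)$ pairs, so Class 4 contributes at most $Q/2$.

Adding the four classes,

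$$
Q\le C(n+1)+CQ^{2/3}+C\sqrt{(n+1)Q}+Q/2.
$$

Therefore $Q_n=O(n)$. ∎

## Appendix F: Proof of Proposition 1

*Part (a).* Fix $t$ and let $\bar h=h(\rho(1+t))\ge1$. Once $b_i\bar I_i\ge\rho(1+t)$, we have $k_i\ge\bar h$. Integrating (11) over $[0,t]$ gives

$$
\bar h\sum_i\frac{\bar I_i(t)-\rho(1+t)/b_i}{c_i}\le E(0)+\frac{\bar h}2\sum_i\frac{\bar I_i(t)+C}{c_i}.
$$

Hence $I_i(t)=O(t)$. The pinned Laplacian is invertible, and the state with $\xi=0$ lies in $[r_-,r_+]^N$. Thus $X\le C\sum_i|\xi_i|$, which proves (a).

*Part (b).* Since $|\xi_i|\le C(1+X)$, both $I_i$ and $\varphi_i$ are $O(t)$. For large $t$, choose $t'\in[t,2t]$ and $t''\in[3t,4t]$ at which $X\le C$. Integrating (1),

$$
(t''-t')f(t)\le C+I_i(4t)+(t''-t')h(Ct).
$$

Divide by $t''-t'\ge t$. ∎

## Appendix G: Proof of Proposition 2

By symmetry and uniqueness, inverters $3,4$ repeat the trajectories of $1,2$. Put $T_n=2n\tau$. Inverters $1$ and $2$ then behave as a linked pair on $[T_n,T_n+\tau]$. On $[T_n-\tau,T_n]$, inverter $1$ is pinned and inverter $2$ is isolated.

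The region $0\le x_1\le x_2$ is invariant, so $X=x_2$. Let $Y_n=x_2(T_n)$. Then $Y_0=0$, $Y_{n+1}\le Y_n+2\mu\tau$, and $Y_n\ge2\mu\tau$ for $n\ge1$.

Write $b=b_1$. The difference $S=I_1-I_2$ is the integral of $|\xi_1|$ over the pinned slots. Since $|\xi_1|\ge|\xi_2|$, (7) gives $k_1/k_2\ge e^{bS}$. Let $K_n$ be the maximum of $k_1$ on $\mathcal T_n=[T_n-\tau,T_n+\tau]$.

*Step 1: the relay gain outgrows the error.* For $n\ge1$,

$$
\int_{\mathcal T_n}|\xi_1|\ge c\min\{1,Y_n^2/K_n\}.\tag{18}
$$

If $x_1(T_n)\ge Y_n/2$, this follows from $\dot x_1\le\mu$ in the pinned slot. Otherwise the gap $x_2-x_1$ starts the linked slot above $Y_n/2$ and closes at speed at most $C(Y_n+K_n)$. It stays above $Y_n/4$ for a time at least $c\min\{1,Y_n/K_n\}$, which again gives (18).

If $I_1$ were bounded, $K_n$ would be bounded, and summing (18) would give a contradiction. So $I_1\to\infty$. We also claim that

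$$
Y_n^{5/2}\le Ce^{bI_1(T_n)}.\tag{19}
$$

Suppose instead that $L=Y_n$ is large and $e^{bI_1(T_n)}<L^{5/2}$. Then $I_1(T_n)=O(\ln L)$, and (8) gives $\sum_{1\le l<n}\max_{\mathcal T_l}J_1=O(\ln L)$. At least $cL$ indices $1\le l<n$ have $Y_l\ge L/2$. For all but $O(\ln L)$ of them, $J_1\le1$ on $\mathcal T_l$, so $K_l\le CL^{5/2}$. Summing (18) gives $I_1(T_n)\ge cL^{1/2}$, a contradiction.

*Step 2: comparing the two links.* By (10) and (19), the increment of $\bar I_1$ on $[T_n,T_{n+1}]$ is at most $Ce^{-bI_1(T_n)/5}\to0$. Hence $J_1\to0$ and $k_1=(1+o(1))K_n$ on $\mathcal T_n$. Also $K_n/Y_n\to\infty$.

We have $|u_1|\ge k_1/2$ whenever $|\xi_1|\ge\eta_1$. The gap therefore ends each linked slot at $o(1)$. In the pinned part of $\mathcal T_n$, the value $x_1$ falls from $Y_n-\mu\tau-o(1)$ to $o(1)$, at speed at most $(1+o(1))K_n$. In the linked part, the derivative of $c_1(x_2-x_1)^2/2$ is at most $-k_1(|\xi_2|-\eta_2)_+$. The increments over $\mathcal T_n$ thus satisfy

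$$
\Delta S\ge(1-o(1))\frac{c_1(Y_n-\mu\tau)^2}{2K_n},\qquad
\Delta\bar I_2\le(1+o(1))\frac{c_1Y_n^2}{2K_n}.\tag{20}
$$

Since $Y_n-\mu\tau\ge Y_n/2$ and $I_1=S+\bar I_2+O(1)\to\infty$, it follows that $S\to\infty$.

*Step 3: the drift.* On $[T_n,T_n+\tau]$ we have $\int u_1\le Y_n$ and $|u_2|\le|\xi_1|+e^{-bS(T_n)}u_1$. Therefore

$$
Y_{n+1}\ge Y_n+2\mu\tau-e^{-bS(T_n)}Y_n-o(1).\tag{21}
$$

Since $S\to\infty$, this implies $Y_n\to\infty$. Then (20) gives $S(T_n)\ge(\frac12-o(1))I_1(T_n)$. By (19),

$$
e^{-bS(T_n)}Y_n\le Ce^{-(1/10-o(1))bI_1(T_n)}\to0.
$$

So (21) yields $Y_{n+1}-Y_n\to2\mu\tau$. With (9), this proves $x_2(t)/t\to\mu$. ∎

## References

[1] M. Rajabinezhad, N. Shams, A. A. Khan, O. A. Beg and S. Zuo, "Lyapunov-based resilient secondary synchronization strategy of AC microgrids under exponentially energy-unbounded FDI attacks," arXiv:2501.00480.

[2] S. Zuo, O. A. Beg, F. L. Lewis and A. Davoudi, "Resilient networked AC microgrids under unbounded cyber attacks," *IEEE Trans. Smart Grid*, 11(5):3785–3794, 2020.

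[3] Y. Wang, M. Rajabinezhad and S. Zuo, "Secondary defense strategies of AC microgrids under polynomially unbounded FDI attacks and communication link faults," *IEEE Control Systems Letters*, 2024.

[4] M. Rajabinezhad and S. Zuo, "A unified framework for attack-resilient CLF-CBF quadratic programs for nonlinear control-affine systems," arXiv:2605.20144.

[5] G. Notarstefano, M. Egerstedt and M. Haque, "Containment in leader-follower networks with switching communication topologies," *Automatica*, 47:1035–1040, 2011.

[6] G. Shi, Y. Hong and K. H. Johansson, "Connectivity and set tracking of multi-agent systems guided by multiple moving leaders," *IEEE Trans. Automatic Control*, 57(3):663–676, 2012.

[7] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226.

[8] Z. Li, X. Liu, W. Ren and L. Xie, "Distributed consensus of linear multi-agent systems with adaptive dynamic protocols," arXiv:1109.3838.

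[9] W. Liu and J. Huang, "Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks," arXiv:1601.07071.

[10] J. Huang, "Adaptive output synchronization for a class of uncertain nonlinear multi-agent systems over switching networks," arXiv:2411.00455.

[11] J. G. Lee, S. Trenn and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

[12] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, 52(6):2508–2530, 2006.
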